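\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Model}{\mathfrak{S}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Instance Optimal Decoding\\ under the Non-linear Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

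\begin{document}
\maketitle

\begin{abstract}
Keriven and Gribonval showed that a non-linear measurement operator has an instance optimal decoder exactly when it satisfies a lower Restricted Isometry Property (RIP), and asked about \emph{efficient} decoders. For linear operators, a small fixed RIP constant $\delta$ suffices. We determine what decoding costs once linearity is dropped. For every union of subspaces, we characterize the number of evaluations of the operator that a decoder needs. For deterministic decoders it is a covering number of the normalized secant set, and for randomized ones it is a new quantity, the hiding number. The bounds match up to polynomial losses in cost, constant factors in the orders of the model and the RIP, and a constant (respectively polylogarithmic) factor in $\delta$. For $s$-sparse vectors in dimension $d\ge s^{2+\varepsilon}$, the optimal cost is $d^{\Theta(1+\delta^2 s)}$. Polynomial-time decoding is therefore possible if and only if $\delta=O(1/\sqrt s)$. At $\delta=s^{-1/2+\varepsilon}$, decoding is NP-hard under randomized reductions, even for an explicitly given ReLU network and noiseless data. For $n\times n$ matrices of rank $s$, the threshold is $\sqrt{s/n}$ up to logarithms.
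\end{abstract}

\section{Introduction}

Compressive sensing owes much of its success to one hypothesis that does two jobs. The \emph{Restricted Isometry Property} (RIP) ensures that a few linear measurements determine a sparse signal stably. It also ensures that a polynomial-time algorithm finds that signal \cite{Candes}. Keriven and Gribonval \cite{KG} showed that the first job does not depend on linearity. In this paper we determine when the RIP does the second job for non-linear measurements, and what decoding costs when it does not.

The setting is the following. An unknown signal $x^\star\in\RR^d$ is observed through
\begin{equation}\label{eq:meas}
y=\Psi(x^\star)+e,
\end{equation}
where $\Psi:\RR^d\to\RR^m$ is an arbitrary map and $e$ is noise. Norms are Euclidean unless indicated otherwise.

\paragraph{Model sets.} The signal is assumed to be close to a \emph{model set} $\Model\neq\{0\}$, which may be any union of linear subspaces, finite or not. Sparse vectors and low-rank matrices are the main examples. We write $\Model_k=\Model+\dots+\Model$ ($k$ terms), and $\Sec_k$ for the set of unit vectors of $\Model_k$. Thus $\Sec_2$ is the \emph{normalized secant set} of the model.

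\paragraph{Efficient decoding.} By \cite[Theorem 1]{KG}, a decoder that is stable under noise and modelling error exists if and only if $\Psi$ satisfies the lower half of the RIP on $\Model$. The decoder used there minimizes $\norm{y-\Psi(x)}$ over the whole model, and the existence of efficient algorithms is left as the outstanding question. We study this question under the most favourable form of the hypothesis: a two-sided RIP, with a small constant $\delta$, on $\Model_k$. Our lower bounds therefore also apply under the lower RIP alone.

\paragraph{Main results.} We first treat all models at once. The number of evaluations of $\Psi$ needed by a deterministic decoder is governed by coverings of the normalized secant set with caps that are almost hemispheres (Theorem~\ref{thm:det}). Randomized decoders can be exponentially cheaper. Their cost is governed by how often a random secant, viewed as a linear form, can be imitated by a $\delta$-Lipschitz function (Theorem~\ref{thm:rand}).

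For $s$-sparse vectors with $d\ge s^{2+\varepsilon}$, the optimal number of evaluations is
\[
d^{\,\Theta(1+\delta^2 s)},
\]
and a running time of the same form is achievable (Theorem~\ref{thm:sparse}). For any fixed $\delta>0$, exhaustive search is thus optimal up to the constant in the exponent. Polynomial time requires $\delta=O(1/\sqrt s)$. The exponent $1/2$ remains optimal when the decoder receives a complete description of $\Psi$, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:np}).

\paragraph{Outline of the paper.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the two general characterizations. Section~\ref{sec:sparse} derives the thresholds for sparse vectors and low-rank matrices. Proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $0<\delta\le 1/4$.

\section{Related Work}\label{sec:related}

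\paragraph{The linear case.} Instance optimality was introduced in \cite{CDD}, and its link with the lower RIP for general models is due to \cite{Bourrier}. For a linear operator, a small fixed RIP constant guarantees that convex programs \cite{Candes,TG} and projected gradient methods \cite{Bl11} succeed on a wide range of models. Moreover, $d$ evaluations reveal a linear operator entirely, so the obstruction studied here has no linear counterpart.

\paragraph{Algorithms for non-linear measurements.} Known guarantees use more than the RIP of $\Psi$. Blumensath \cite{Bl13} requires the RIP for the linearizations of $\Psi$, together with a small linearization error. Latorre, Eftekhari and Cevher \cite{LEC} combine near-isometry with smoothness. Plan and Vershynin \cite{PlanV} rely on Gaussian measurement vectors. Recently, Chen and Maleki \cite{CM} obtained efficient instance optimal decoders from an approximate invertibility condition on a gradient map, and verified it in several Gaussian models. We know of no published algorithm or lower bound for sparse recovery under the non-linear RIP alone.

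\paragraph{Hardness.} Inverting a general neural network is hard \cite{Lei,KH}, but these results make no near-isometry promise. A gap between $s$ and $s^2$ samples is familiar from sparse principal component analysis and sparse phase retrieval, where reductions from planted clique and its variants support it \cite{BR,BB}. The bottleneck found here has the same shape. It is unconditional for black-box operators, and rests on a worst-case assumption for explicit ones.

\paragraph{Borrowed tools.} That a near-isometry can rotate slowly across scales, and only slowly, goes back to John \cite{John}; see also Kalton \cite{Kalton}. Lemmas~\ref{lem:scales} and~\ref{lem:hard} use this idea. Relating the distance from a class of functions to matchings of violated pairs is standard in property testing \cite{Fischer,JR}. The linear program in Appendix~\ref{app:sparse} is a variant of the Dantzig selector \cite{CT}, and the gradient estimate in Appendix~\ref{app:blocks} is that of \cite{FKM}. Turning an oracle lower bound into NP-hardness through list decoding is an idea of Dobzinski and Vondr\'ak \cite{DV}. We implement it with Parvaresh--Vardy codes \cite{PV} and the Lov\'asz extension \cite{Lovasz}.

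\section{Decoding cost and the geometry of secants}\label{sec:main}

We define the hypothesis and the cost of a decoder, and then treat deterministic and randomized decoders in turn.

\begin{definition}[Non-linear RIP]\label{def:rip}
The operator $\Psi$ satisfies $\mathrm{RIP}(k,\delta)$ for the model $\Model$ if, for all $x,x'\in\Model_k$,
\begin{equation}\label{eq:rip}
(1-\delta)\norm{x-x'}^2\le\norm{\Psi(x)-\Psi(x')}^2\le(1+\delta)\norm{x-x'}^2 .
\end{equation}
\end{definition}

\begin{definition}[Decoder and cost]\label{def:dec}
A $(k,\delta)$-decoder with constant $B$, precision $\lambda\in(0,1/2]$ and cost $Q$ is a possibly randomized procedure that receives $y$, evaluates $\Psi$ at no more than $Q$ adaptively chosen points of $\RR^d$, and returns $\tilde x$. For every $\Psi$ satisfying $\mathrm{RIP}(k,\delta)$ and every $y$, it must hold with probability at least $2/3$ that
\begin{equation}\label{eq:iop}
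\forall x\in\Model,\qquad \norm{\tilde x-x}\le B\norm{y-\Psi(x)}+\lambda\norm{y-\Psi(0)} .
\end{equation}
\end{definition}

For measurements \eqref{eq:meas} of an arbitrary signal, \eqref{eq:iop} gives
\[
\norm{\tilde x-x^\star}\le \inf_{x\in\Model}\Big(\norm{x^\star-x}+B\norm{\Psi(x^\star)-\Psi(x)}\Big)+B\norm{e}+\lambda\norm{y-\Psi(0)} .
\]
This is instance optimality in the form of \cite[Theorem 1]{KG}, with a term for algorithmic precision. All our lower bounds use noiseless measurements of a signal in the model, so they hold whatever the value of $B$.

\subsection{Deterministic decoders}

Coverings of the normalized secant set by small balls control how many \emph{measurements} suffice for the RIP \cite{BDDW,KG}. The cost of decoding depends on coverings by balls of radius $\sqrt{2-2\delta}$.

\begin{definition}[Wide covering number]
The number $\Cov_{j,k}(\delta)$ is the least cardinality of a set $W\subset\Sec_k$ such that every $u\in\Sec_j$ satisfies $\ip{u}{w}\ge\delta$ for some $w\in W$.
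\end{definition}

This number is finite when $j\le k$. Our first result is proved in Appendix~\ref{app:det}.

\begin{theorem}[Deterministic cost]\label{thm:det}
Let $\Model$ be any model and $k\ge2$.
\begin{enumerate}
\item Every deterministic $(k,\delta)$-decoder has cost $Q\ge \Cov_{1,2k}(c\delta)^{1/2}-2$.
\item There is a deterministic $(k+1,c\delta)$-decoder with $B=C/\delta$ and $Q\le C\,\Cov_{2,k}(\delta)\log(1/\lambda)$.
\end{enumerate}
\end{theorem}

Part (i), applied to the model $\Model_2$, involves $\Cov_{2,4k}$. The two parts therefore concern the same quantities, up to the changes of order that are customary in compressive sensing.

The lower bound has a simple source. Write $\RR^{d+1}=\RR^d\oplus\RR e_0$ and take $u\in\Sec_1$. The map $x\mapsto x+\ip{u}{x}(e_0-u)$ is a linear isometry that sends $u$ to $e_0$. Replacing $\ip ux$ by $\ip ux-\psi(x)$, with $\psi$ a $\delta$-Lipschitz function, changes distances by a factor $1+O(\delta)$. Wherever $\psi(x)=\ip ux$, the new operator returns $x$ itself and reveals nothing about $u$.

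\subsection{Randomized decoders, from covering to hiding}

Against a randomized decoder, $u$ and $\psi$ must be chosen without knowing the evaluation points. This leads to a non-uniform notion, in which each fixed point is misled with high probability.

\begin{definition}[Hiding number]\label{def:hid}
The hiding number $\Hid_{j,k}(\delta)$ is defined by
\begin{equation}\label{eq:hid}
\frac1{\Hid_{j,k}(\delta)}=\inf_{(u,\psi)}\ \sup_{x\in\Model_k}\ \PP\Big[\,|\ip ux-\psi(x)|>e^{-1/\delta}\norm x\,\Big].
\end{equation}
The infimum is over random pairs formed by a vector $u\in\Sec_j$ and a $\delta$-Lipschitz function $\psi:\RR^d\to\RR$ with $\psi(0)=0$.
\end{definition}

This quantity depends only on the model and involves no measurement operator. It is non-decreasing in $\delta$, and a union bound gives $1\le\Hid_{j,k}(\delta)\le\Cov_{j,k}(2\delta)$. The following theorem is proved in Appendix~\ref{app:rand}.

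\begin{theorem}[Randomized cost]\label{thm:rand}
Let $\Model$ be any model and $k\ge2$.
\begin{enumerate}
\item Every $(k,\delta)$-decoder has cost $Q\ge\frac16\,\Hid_{1,k}(c\delta)$.
\item There is a $\big(3k+2,\ c\delta/\log^2(2d)\big)$-decoder with $B=C/\delta$ and
\[
Q\le C\,d^3\delta^{-4}\,\Hid_{2,k}(\delta)\log(1/\lambda).
\]
\end{enumerate}
\end{theorem}

Hiding a single secant is thus, up to the stated losses, the \emph{only} way in which a non-linear near-isometry can force many evaluations. To prove (ii), we use duality to obtain one distribution on $\Model_k$ on which no secant can be hidden. The pairs of points that witness this may be exponentially close to each other, and at such scales the RIP says too little about $y$. We therefore magnify them inside the model before evaluating $\Psi$. Theorems~\ref{thm:det} and~\ref{thm:rand} count evaluations only; the decoders of the next section also have bounded running time.

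\begin{remark}[Compressive operators]
The operators in our lower bounds take values in $\RR^{d+1}$, but their increments on $\Model_k$ lie in $\Model_{2k+1}+\RR e_0$. They may be composed with any fixed matrix that satisfies the linear RIP on this set with constant $c\delta$. The bounds therefore persist when $m\ll d$.
\end{remark}

\section{The square-root bottleneck}\label{sec:sparse}

We now turn to concrete models. In the first two subsections, $\Model$ is the set of $s$-sparse vectors of $\RR^d$, with $d\ge2$. Then $\Model_k$ is the set of $ks$-sparse vectors.

\subsection{Black-box operators}

The proof of the next result is in Appendix~\ref{app:sparse}.\footnote{Running times count an evaluation of $\Psi$ as one operation. The inequalities in the proofs leave room for rounding to polynomially many bits, which we do not track.}

\begin{theorem}[Sparse vectors]\label{thm:sparse}
Let $k\ge2$.
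\begin{enumerate}
\item For $\delta\le c$, there is a deterministic $(2,\delta)$-decoder with $B=C\min(\sqrt s,1/\delta)$ and cost $d^{\,C(1+\delta^2s)}\log(1/\lambda)$. Its running time is polynomial in this bound and in $m$. For $\delta\le c/\sqrt s$, one can achieve $B=C\sqrt{1+\delta s}$ with cost $Cd\log(1/\lambda)$.
\item Every $(k,\delta)$-decoder, randomized or not, has cost
\[
Q\ge\frac16\Big(\frac{\ell d}{e\,k s^2}\Big)^{\ell},\qquad \ell=\lceil c\delta^2s\rceil .
\]
\end{enumerate}
In particular, fix $k$, $\lambda$ and $\varepsilon>0$, and let $d\to\infty$ with $d\ge s^{2+\varepsilon}$ and $\delta\le c$. The optimal cost is then $d^{\,\Theta(1+\delta^2s)}$, which is polynomial in $d$ if and only if $\delta=O(1/\sqrt s)$.
\end{theorem}

\subsection{Explicit operators}

One might hope to do better by inspecting a description of $\Psi$. The next result, proved in Appendix~\ref{app:np}, rules this out. A \emph{ReLU network} is an acyclic circuit, of any depth, made of affine maps with rational coefficients and gates $t\mapsto t_+=\max(t,0)$.

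\begin{theorem}[NP-hardness above the threshold]\label{thm:np}
Fix $k\ge2$ and $0<\varepsilon<1/2$. Consider the following problem. The input is an integer $s$, a ReLU network $\Psi:\RR^d\to\RR^{m}$ with $m=s^2\le\sqrt d$, and a rational vector $y$. It is promised that $\Psi$ satisfies $\mathrm{RIP}(k,s^{-1/2+\varepsilon})$ and that $y=\Psi(x^\star)$ for an $s$-sparse unit vector $x^\star$. The task is to find $\tilde x$ with $\norm{\tilde x-x^\star}\le1/4$.

If a randomized polynomial-time algorithm solves this problem with probability $2/3$, then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

With $O(s^{-1/2})$ in place of $s^{-1/2+\varepsilon}$, Theorem~\ref{thm:sparse} solves the same problem in polynomial time.

\subsection{Illustration}

We finish with low-rank matrices and with sparse vectors in dimension $d\le s^2$. In both cases, the ambient space splits into relatively few subspaces of the model. The following is proved in Appendix~\ref{app:blocks}.

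\begin{proposition}\label{prop:blocks}
\leavevmode
\begin{enumerate}
\item Assume that $\Model$ is closed, that a nearest point of $\Model$ is computable in polynomial time, and that $\RR^d$ is the orthogonal sum of $N$ given subspaces contained in $\Model$. If $\delta\le c/(\sqrt N\log^2(2d))$, there is a polynomial-time randomized $(3,\delta)$-decoder with $B=C\sqrt N$.
\item Let $\Model$ be the set of $n\times n$ matrices of rank at most $s$, with the Frobenius norm, and let $k\ge2$. If $\delta\ge C\sqrt{ks/n}$, every $(k,\delta)$-decoder has cost $Q\ge\frac1{12}\exp(c\delta^2sn)$.
\end{enumerate}
\end{proposition}

For matrices, blocks of $s$ rows give $N=\lceil n/s\rceil$. For sparse vectors, blocks of $s$ coordinates give $N=\lceil d/s\rceil$, and Theorem~\ref{thm:sparse}(ii) gives $Q\ge\frac16\exp(c\delta^2s)$ once $\delta\ge C\sqrt{ks/d}$. For fixed $k\ge3$, and $s$ at most a small multiple of $d$ or $n$, we obtain the following thresholds for polynomial-time decoding, up to logarithmic factors.
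\begin{center}
\begin{tabular}{lccc}
\hline
Model & Linear $\Psi$ & Non-linear $\Psi$ & Corresponding $m$\\
\hline
$s$-sparse vectors in $\RR^d$ & $\delta\approx1$ & $\delta\approx 1/\sqrt s+\sqrt{s/d}$ & $\min(s^2,d)$\\
$n\times n$ matrices of rank $s$ & $\delta\approx1$ & $\delta\approx\sqrt{s/n}$ & $n^2$\\
\hline
\end{tabular}
\end{center}
The last column converts the non-linear threshold through the relations $m\approx s/\delta^2$ and $m\approx sn/\delta^2$ that concentration arguments such as \cite[Section 4]{KG} produce. It describes what the RIP alone can certify; a particular operator may have other structure that makes it easier to invert.

These examples also show that randomness helps. Testing against random signs on a fixed support gives $\Cov_{1,2k}(\delta)\ge e^{\delta^2s/2}$ for sparse vectors. Hence for $d=s^{3/2}$ and $\delta=s^{-1/3}$, deterministic decoders need $\exp(\Omega(s^{1/3}))$ evaluations, whereas a randomized one runs in polynomial time.

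\section{Conclusion}

Without linearity, the RIP still guarantees that information is preserved, but it no longer guarantees that this information can be retrieved efficiently. We identified the geometric quantities that govern the number of evaluations for every union of subspaces, and located the thresholds for sparse vectors and low-rank matrices.

Some questions remain. The noise constant of our general decoders grows like $1/\delta$, whereas that of the ideal decoder in \cite{KG} is close to $2$; we do not know the best constant achievable at optimal cost. The networks of Theorem~\ref{thm:np} are deep, so the threshold for explicit one-layer networks is also open.

\appendix

\section{Common tools}\label{app:tools}

\paragraph{Inner products.} The RIP controls inner products of differences.

\begin{lemma}\label{lem:polar}
Let $\Psi$ satisfy \eqref{eq:rip} on a finite set $\{x_i\}$ of diameter $D$, and let $\sum p_i=\sum q_i=0$. Then
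\[
\Big|\Big\langle\sum p_i\Psi(x_i),\sum q_j\Psi(x_j)\Big\rangle-\Big\langle\sum p_ix_i,\sum q_jx_j\Big\rangle\Big|\le\tfrac\delta2\,\norm p_1\norm q_1D^2 .
\]
\end{lemma}
\begin{proof}
Apply the identity $\ip{\sum p_iz_i}{\sum q_jz_j}=-\frac12\sum_{i,j}p_iq_j\norm{z_i-z_j}^2$ to $z_i=\Psi(x_i)$ and to $z_i=x_i$.
\end{proof}

\paragraph{Rounds.} All our decoders repeatedly halve the \emph{residual} $\norm{y-\Psi(x)}$.

\begin{lemma}\label{lem:rounds}
Let $0<\nu\le1/8$. Suppose that a procedure receives $x\in\Model$ with residual $r>0$, makes $q$ evaluations, and returns $x'\in\Model$. Suppose that under $\mathrm{RIP}(k,\delta)$, for each $x^\dagger\in\Model$ with residual at most $\nu r$, we have $\norm{x'-x^\dagger}\le r/3$ with probability at least $1/2$. Then there is a $(k,\delta)$-decoder with $B=4/\nu$ and cost $C(q+1)\log(1/\lambda)$. It is deterministic if the procedure is.
\end{lemma}
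\begin{proof}
Start from $x=0$, with residual $r_0$. Repeat the procedure, replacing $x$ by $x'$ whenever this lowers the residual, and stop if the residual vanishes. Let $r_*$ be the infimum of the residual on $\Model$. As long as $r>r_*/\nu$, a point $x^\dagger$ exists. The new residual is then at most $\nu r+\sqrt{1+\delta}\,r/3\le r/2$ with conditional probability at least $1/2$. By Markov's inequality, after $6\lceil\log_2(2/\lambda)\rceil$ rounds the current point $\tilde x$ has residual $r\le\max(r_*/\nu,\lambda r_0/2)$ with probability at least $2/3$. For $x\in\Model$, the RIP gives $\norm{\tilde x-x}\le2r+2\norm{y-\Psi(x)}$, and \eqref{eq:iop} follows.
\end{proof}

In a round we always use the notation
\[
\Phi(a)=\frac{\Psi(x+ra)-\Psi(x)}r,\qquad \bar y=\frac{y-\Psi(x)}r,\qquad \varphi(a)=\ip{\Phi(a)}{\bar y},\qquad h=\frac{x^\dagger-x}r .
\]
One value of $\varphi$ costs one evaluation. We have $\Phi(0)=0$, $\norm{\bar y}=1$ and $\norm{\Phi(h)-\bar y}\le\nu$, hence $\norm h\le2$. Let $\delta'\le1/4$ be the RIP constant of $\Psi$. If $\norm w\le1$ and $x+rw$ lies in the set where the RIP holds, Lemma~\ref{lem:polar} on $\{0,w,h\}$ gives
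\begin{equation}\label{eq:probe}
|\ip{\Phi(w)}{\Phi(h)}-\ip wh|\le C\delta',\qquad |\varphi(w)-\ip wh|\le C\delta'+2\nu .
\end{equation}
If the constraints that define $x'$ in a round are infeasible, the round returns $x$.

\paragraph{Short secants.} The next lemma extends \eqref{eq:probe} to pairs of nearby points.

\begin{lemma}\label{lem:scales}
Let $a\ne b$ lie in the unit ball, and let $t=\norm{a-b}$. If $\Phi$ satisfies \eqref{eq:rip} with constant $\delta'$ on $\mathrm{span}(a,b,h)$, then
\[
|\varphi(a)-\varphi(b)-\ip{a-b}h|\le t\,\big(C\delta'\log^2(4/t)+2\nu\big).
\]
\end{lemma}
\begin{proof}
Let $v=(a-b)/t$ and $t_j=2^jt$, and choose $J\ge0$ with $1<t_J\le2$. Set
\[
\alpha_j=\frac{\Phi(b+t_jv)-\Phi(b)}{t_j},\qquad \beta_j=\frac{\Phi(b+t_jh)-\Phi(b)}{t_j}.
\]
For $j<J$, each of $\alpha_j-\alpha_{j+1}$, $\beta_j-\beta_{j+1}$ and $\beta_j$ combines values of $\Phi$ at points within $Ct_j$ of $b$. The coefficients have sum zero and $\ell_1$ norm at most $C/t_j$. The first two combinations vanish when $\Phi$ is the identity. Lemma~\ref{lem:polar} therefore gives
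\[
\norm{\alpha_j-\alpha_{j+1}}^2\le C\delta',\qquad\norm{\beta_j-\beta_{j+1}}^2\le C\delta',\qquad|\ip{\alpha_j-\alpha_{j+1}}{\beta_j}|\le C\delta' .
\]
At scale $1$, it gives $\norm{\beta_J-\Phi(h)}^2\le C\delta'$ and $|\ip{\alpha_J}{\Phi(h)}-\ip vh|\le C\delta'$. Hence $\norm{\Phi(h)-\beta_j}\le C(J+1)\sqrt{\delta'}$, and so $|\ip{\alpha_j-\alpha_{j+1}}{\Phi(h)}|\le C(J+1)\delta'$. Summing over $j$ yields
\[
|\ip{\alpha_0}{\Phi(h)}-\ip vh|\le C(J+1)^2\delta' .
\]
Finally, $t\alpha_0=\Phi(a)-\Phi(b)$, $J+1\le\log_2(4/t)$, and $|\ip{\alpha_0}{\bar y-\Phi(h)}|\le2\nu$.
\end{proof}

\paragraph{Hard operators.} All lower bounds use the following construction in $\RR^d\oplus\RR e_0$.

\begin{lemma}\label{lem:hard}
Let $u\in\RR^d$ be a unit vector and $0<\eta\le1/3$. Let $\psi$ be $\eta$-Lipschitz with $\psi(0)=0$. Let $\Theta:[0,\infty)\to[0,\pi/2]$ satisfy $\Theta(1)=\pi/2$ and $|\Theta(\sigma)-\Theta(\sigma')|\le\pi\eta\,|\log(\sigma/\sigma')|$ for $\sigma,\sigma'>0$. Define $\Psi(0)=0$ and, for $x\neq0$,
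\[
g(x)=\frac{\ip ux-\psi(x)}{1-\psi(u)},\qquad \theta(x)=\Theta\Big(\frac{|g(x)|}{\norm x}\Big),\qquad \Psi(x)=x+g(x)\big(n_{\theta(x)}-u\big),
\]
where $n_\theta=\cos\theta\,u+\sin\theta\,e_0$. Then $\Psi(u)=e_0$, and $\Psi$ satisfies \eqref{eq:rip} on $\RR^d$ with constant $C\eta$.
\end{lemma}
\begin{proof}
Since $g(u)=1$, we have $\Psi(u)=e_0$. The function $g-\ip u\cdot$ has Lipschitz constant at most $2\eta/(1-\eta)\le3\eta$. In particular $g$ is $2$-Lipschitz and $|g(x)|\le2\norm x$. With $x_\perp=x-\ip uxu$,
\[
\Psi(x)=\big[x_\perp+g(x)n_{\theta(x)}\big]+\big(\ip ux-g(x)\big)u .
\]
The last term is $3\eta$-Lipschitz, so it suffices to treat the bracket. Write $g,g',\theta,\theta'$ for the values at $x,x'$. The squared increment of the bracket is
\[
\norm{x_\perp-x'_\perp}^2+(g-g')^2+2gg'\big(1-\cos(\theta-\theta')\big).
\]
The first two terms add up to $(1+O(\eta))\norm{x-x'}^2$. The third vanishes if $gg'=0$, and is otherwise at most $|gg'|(\theta-\theta')^2$ in absolute value. The inequality $\sqrt{ab}\,|\log(a/b)|\le|a-b|$ for $a,b>0$ gives
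\[
\sqrt{|gg'|}\,|\theta-\theta'|\le\pi\eta\Big(\sqrt{|gg'|}\,\Big|\log\frac{|g|}{|g'|}\Big|+2\sqrt{\norm x\norm{x'}}\,\Big|\log\frac{\norm x}{\norm{x'}}\Big|\Big)\le4\pi\eta\norm{x-x'}.\qedhere
\]
\end{proof}

The choice $\Theta\equiv\pi/2$ gives $\Psi(x)=x+g(x)(e_0-u)$. We write $\Psi_0(x)=x$ for the inclusion of $\RR^d$ in $\RR^{d+1}$.

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

\paragraph{(i)} Let $\eta=c\delta$. Run the decoder on $\Psi_0$ and $y=e_0$, and let $\tilde x$ be its output. Let $X$ consist of $0$ and the evaluation points that lie in $\Model_k$. If some $u_0\in\Sec_1$ is within $1/2$ of $\tilde x$, add one such point to $X$. The normalized differences of points of $X$ form a symmetric set $W\subset\Sec_{2k}$ with $|W|<(Q+2)^2$.

Suppose that $(Q+2)^2\le\Cov_{1,2k}(\eta)$. Then some $u\in\Sec_1$ satisfies $|\ip uw|<\eta$ for all $w\in W$. Hence $\psi(x)=\min_{b\in X}(\ip ub+\eta\norm{x-b})$ is $\eta$-Lipschitz and equals $\ip u\cdot$ on $X$. Take $\Psi$ from Lemma~\ref{lem:hard} with $\Theta\equiv\pi/2$, and reset $\Psi(x)=x$ outside $\Model_k$. This operator satisfies $\mathrm{RIP}(k,\delta)$ and agrees with $\Psi_0$ at all evaluation points. On $\Psi$ and $y=e_0=\Psi(u)$, the decoder therefore returns $\tilde x$ again, and \eqref{eq:iop} forces $\norm{\tilde x-u}\le1/2$. So $u_0$ exists and $\norm{u-u_0}\le1$, that is, $\ip u{u_0}\ge1/2$. This contradicts $u_0\in W$.

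\paragraph{(ii)} Let $W$ attain $\Cov_{2,k}(\delta)$, and take $\delta'=\nu=c\delta$. In a round, evaluate $\varphi$ on $W$ and return any $x'\in\Model$ such that
\[
|\varphi(w)-\ip w{x'-x}/r|\le\delta/6\qquad\text{for all }w\in W .
\]
Since $x+rw\in\Model_{k+1}$, \eqref{eq:probe} shows that $x^\dagger$ is feasible. As $x'-x^\dagger\in\Model_2$, we get
$\delta\norm{x'-x^\dagger}\le\max_{w\in W}\ip w{x'-x^\dagger}\le\delta r/3$. Lemma~\ref{lem:rounds} concludes. \qed

\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}

\paragraph{(i)} Let $\eta=c\delta$. Take a random pair $(u,\psi)$ as in the definition of $\Hid_{1,k}(\eta)$, and let $p$ be the corresponding supremum in \eqref{eq:hid}. Multiplying the pair by an independent random sign does not change $p$, so we may assume that $u$ is symmetrically distributed. Apply Lemma~\ref{lem:hard} with
\[
\Theta(\sigma)=\tfrac\pi2\min\big(1,(1+2\eta\log\sigma)_+\big),
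\]
and reset $\Psi(x)=x$ outside $\Model_k$. This operator satisfies $\mathrm{RIP}(k,\delta)$. If $|\ip ux-\psi(x)|\le e^{-1/\eta}\norm x$, then $|g(x)|\le e^{-1/(2\eta)}\norm x$, so $\theta(x)=0$ and $\Psi(x)=x$. Thus $\PP[\Psi(x)\ne\Psi_0(x)]\le p$ for every $x\in\RR^d$.

Run the decoder on $\Psi_0$ and $y=e_0$. Its evaluation points and its output $\tilde x$ are independent of $(u,\psi)$. With probability at least $1-Qp$, the run on $\Psi$ with the same random choices is identical. With probability at least $1/2$ we have $\ip{\tilde x}u\le0$, and so $\norm{\tilde x-u}\ge1$. When both events occur, \eqref{eq:iop} fails for $\Psi$ at $x=u$. Hence $1/2-Qp\le1/3$, which gives $Q\ge1/(6p)$.

\paragraph{(ii)} Write $\Hid=\Hid_{2,k}(\delta)$ and $\tau=e^{-1/\delta}$, and note that $\tau\le\delta/3$. Let $X_1\subset\Sec_k$ be a finite $(\tau/4)$-net of $\Sec_k$, and $X=X_1\cup\{0\}$. For $u\in\Sec_2$, call an ordered pair $(a,b)\in X^2$ \emph{$u$-steep} if
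\[
\ip u{a-b}>\tfrac\delta3\norm{a-b}+\tfrac\tau2 .
\]
Call $I\subset X$ \emph{flat} if $0\in I$ and, for some $u\in\Sec_2$, it contains no $u$-steep pair.

\paragraph{Step 1: flat sets can be hidden.} Given a flat set $I$ and such a vector $u$, let $\psi_1(z)=\min_{b\in I}(\ip ub+\frac\delta3\norm{z-b})$. This function is $(\delta/3)$-Lipschitz and differs from $\ip u\cdot$ by at most $\tau/2$ on $I$. Since $0\in I$, we have $|\psi_1|\le\delta/2$ on the unit sphere. Put $\hat z=z/\norm z$, $\psi(z)=\norm z\psi_1(\hat z)$ and $\psi(0)=0$. For $0<\norm z\le\norm{z'}$,
\[
|\psi(z)-\psi(z')|\le\tfrac\delta3\norm z\norm{\hat z-\hat z'}+\tfrac\delta2\big(\norm{z'}-\norm z\big)\le\delta\norm{z-z'} ,
\]
so $\psi$ is $\delta$-Lipschitz. If $z\in\Model_k\setminus\{0\}$ and $\hat z$ is within $\tau/4$ of a point of $I\cap X_1$, then $|\ip uz-\psi(z)|\le(\tau/2+(1+\delta)\tau/4)\norm z\le\tau\norm z$.

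\paragraph{Step 2: duality.} By Step 1 and Definition~\ref{def:hid}, every random flat set $I$ satisfies $\max_{a\in X_1}\PP[a\notin I]\ge1/\Hid$. There are finitely many flat sets. The minimax theorem therefore gives a probability measure $\mu_1$ on $X_1$ such that $\mu_1(X_1\setminus I)\ge1/\Hid$ for every flat $I$. Let $\mu$ be the average of $\mu_1$ and the point mass at $0$.

Fix $u\in\Sec_2$. A subset of $X$ that meets every $u$-steep pair either contains $0$ or has a flat complement. In both cases its $\mu$-measure is at least $1/(2\Hid)$. Put weights $\kappa_u(a,b)\ge0$ on the $u$-steep pairs so that the pairs containing any point $a$ have total weight at most $\mu(a)$, and so that the sum of all weights is maximal. By maximality, the points at which the constraint is tight meet every $u$-steep pair. Their measure is at most twice the sum of the weights, so
\begin{equation}\label{eq:match}
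\sum_{(a,b)}\kappa_u(a,b)\ge\frac1{4\Hid}.
\end{equation}

\paragraph{Step 3: magnification.} Steep pairs have length in $(\tau/2,2]$. Let $J=\lceil\log_2(4/\tau)\rceil\le C/\delta$. Draw $\ell$ uniformly from $\{2^{1-j}:0\le j<J\}$, and partition $X$ by a uniformly shifted grid of cubes of side $2\sqrt d\,\ell$. Let $\omega$ denote $\ell$ together with this partition. Choose one point in each class, write $o(a)$ for the point chosen in the class of $a$, and set
\[
a_\omega=\frac{a-o(a)}{2d\ell}\in\Model_{2k},\qquad\text{so that }\norm{a_\omega}\le1 .
\]
Say that $(a,b)$ is \emph{kept} if $\ell/2<\norm{a-b}\le\ell$ and $a,b$ are in the same class. At that scale, the grid separates $a$ from $b$ with probability at most $\norm{a-b}_1/(2\sqrt d\,\ell)\le1/2$. So each steep pair is kept with probability at least $1/(2J)$. For a kept pair, $a_\omega-b_\omega=(a-b)/(2d\ell)$. If it is $u$-steep, then
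\begin{equation}\label{eq:kept}
\norm{a_\omega-b_\omega}\ge\frac1{4d},\qquad\ip u{a_\omega-b_\omega}\ge\frac\delta3\norm{a_\omega-b_\omega},\qquad\mathrm{span}(a_\omega,b_\omega)\subset\Model_{3k}.
\end{equation}
With sums running over kept $u$-steep pairs, define
\[
p_u=\EE_\omega\sum\kappa_u(a,b),\qquad m_u=\EE_\omega\sum\kappa_u(a,b)\norm{a_\omega-b_\omega},
\]
and, for a function $F$ on the unit ball,
\[
\Lambda_u(F)=\frac1{m_u}\,\EE_\omega\sum\kappa_u(a,b)\big(F(a_\omega)-F(b_\omega)\big).
\]
By \eqref{eq:match} and \eqref{eq:kept}, $p_u\ge1/(8J\Hid)$ and $m_u\ge p_u/(4d)$. On linear functions, $\Lambda_u(\ip z\cdot)=\ip z{w_u}$ for a vector $w_u$ with $\norm{w_u}\le1$ and $\ip u{w_u}\ge\delta/3$.

Let $f_u(\omega,a)$ be the weight of the kept pairs starting at $a$, minus that of the kept pairs ending at $a$, divided by $\mu(a)$. For $a\sim\mu$ independent of $\omega$,
\begin{equation}\label{eq:density}
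\Lambda_u(F)=\frac1{m_u}\EE\big[f_u(\omega,a)F(a_\omega)\big],\qquad|f_u|\le1,\qquad\EE|f_u|\le2p_u .
\end{equation}
The law of $(\omega,a)$ does not depend on $u$, so one sample serves for all $u$.

\paragraph{Step 4: a round.} Take $\delta'=c\delta/\log^2(2d)$ and $\nu=c\delta$. For a kept pair, $x+\mathrm{span}(a_\omega,b_\omega,h)\subset\Model_{3k+2}$. Lemma~\ref{lem:scales} and \eqref{eq:kept} therefore give
\[
|\Lambda_u(\varphi)-\ip h{w_u}|\le C\delta'\log^2(16d)+2\nu\le\delta/72 .
\]
Let $U\subset\Sec_2$ be a $(\delta/6)$-net of $\Sec_2$ with $|U|\le(C/\delta)^d$. Draw $M$ independent copies of $(\omega,a)$ and evaluate $\varphi(a_\omega)$ for each. For $u\in U$, let $\hat\Lambda_u$ be the empirical mean of $f_u(\omega,a)\varphi(a_\omega)/m_u$. Since $|\varphi(a_\omega)|\le2$, \eqref{eq:density} shows that this variable has mean $\Lambda_u(\varphi)$, absolute value at most $8d/p_u$, and second moment at most $128d^2/p_u$. Bernstein's inequality gives
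\[
\PP\big[|\hat\Lambda_u-\Lambda_u(\varphi)|>\delta/72\big]\le2\exp(-cMp_u\delta^2/d^2).
\]
Take $M=\lceil Cd^3\delta^{-4}\Hid\rceil$. By a union bound, with probability at least $1/2$ we have $|\hat\Lambda_u-\ip h{w_u}|\le\delta/36$ for all $u\in U$.

Return any $x'\in\Model$ with $|\hat\Lambda_u-\ip{x'-x}{w_u}/r|\le\delta/36$ for all $u\in U$. On the above event, $x^\dagger$ is feasible. Every $u'\in\Sec_2$ satisfies $\ip{u'}{w_u}\ge\delta/6$ for some $u\in U$. Hence $\frac\delta6\norm{x'-x^\dagger}\le\frac{\delta}{18}r$, and Lemma~\ref{lem:rounds} concludes. \qed

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Write $\norm v_{(L)}$ for the Euclidean norm of the $L$ entries of $v$ that are largest in absolute value. If $x'$ is a best $s$-sparse approximation of $z$ and $x^\dagger$ is $s$-sparse, then $\norm{x'-x^\dagger}^2\le2\ip{z-x^\dagger}{x'-x^\dagger}$. Hence
\begin{equation}\label{eq:thresh}
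\norm{x'-x^\dagger}\le2\norm{z-x^\dagger}_{(2s)} .
\end{equation}

\paragraph{(i)} Let $L=\lceil C\delta^2s\rceil$, which is at most $s$ when $\delta\le c$. Put $t=\frac1{72}\sqrt{L/s}$ and $\nu=t/4$. Let $W$ be a union of $\frac12$-nets of the unit balls of all $L$-dimensional coordinate subspaces. Grids give $|W|\le(Cd)^L$, and $\norm v_{(L)}\le2\max_{w\in W}\ip wv$ for every $v$. In a round, solve the linear program
\[
\min_z\norm z_1\quad\text{subject to}\quad|\varphi(w)-\ip w{z-x}/r|\le t\quad\text{for all }w\in W,
\]
and return a best $s$-sparse approximation of its solution $z$. By \eqref{eq:probe} and the choice of $L$, $x^\dagger$ is feasible. Thus $v=(z-x^\dagger)/r$ satisfies $\norm v_{(L)}\le4t$. Since $\norm z_1\le\norm{x^\dagger}_1$, at least half of the $\ell_1$ norm of $v$ is carried by the support of $x^\dagger$, so $\norm v_1\le2\sqrt s\norm v$. Therefore
\[
\norm v^2\le\norm v_{(L)}^2+\norm v_1\frac{\norm v_{(L)}}{\sqrt L}\le12t\sqrt{s/L}\,\norm v=\frac{\norm v}6 .
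\]
Now \eqref{eq:thresh} and Lemma~\ref{lem:rounds} give the first claim, with $B=C\sqrt{s/L}$.

For $\delta\le c/\sqrt s$, let $\zeta_i=\varphi(e_i)$, where $e_1,\dots,e_d$ is the canonical basis. Return a best $s$-sparse approximation of $x+r\zeta$. By Lemma~\ref{lem:polar}, the Gram matrix of any $2s$ of the vectors $\Phi(e_i)$ differs from the identity by at most $C\delta$ in each entry, so its norm is at most $1+C\delta s$. Writing $\bar y=\Phi(h)+(\bar y-\Phi(h))$ and using \eqref{eq:probe}, we get
\[
\norm{\zeta-h}_{(2s)}\le C\delta\sqrt s+\nu\sqrt{1+C\delta s}\le1/6
\]
for $\nu=c/\sqrt{1+\delta s}$. We conclude in the same way.

\paragraph{(ii)} For a set $T$ of $s$ coordinates and an integer $0\le L<s$, define
\begin{equation}\label{eq:psiT}
u=\frac{\one_T}{\sqrt s},\qquad\psi(x)=\frac{\gamma(x)-\gamma(-x)}{\sqrt s},\qquad\gamma(x)=\max_{I\subset T,\ |I|\le L}\ \sum_{i\in I}x_i .
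\end{equation}
The function $\psi$ is $2\sqrt{L/s}$-Lipschitz. It equals $\ip ux$ whenever the support of $x$ meets $T$ in at most $L$ points. Take $L=\ell-1\le c\delta^2s$ and draw $T$ uniformly. A fixed set of at most $ks$ coordinates meets $T$ in $\ell$ points or more with probability at most
\[
\binom{ks}\ell\Big(\frac sd\Big)^\ell\le\Big(\frac{e\,ks^2}{\ell d}\Big)^\ell .
\]
This bounds the hiding number from below, and Theorem~\ref{thm:rand}(i) applies. The last assertion of the theorem follows because $d\ge s^{2+\varepsilon}$ implies $d/s^2\ge d^{\varepsilon/(2+\varepsilon)}$. \qed

\section{Proof of Theorem \ref{thm:np}}\label{app:np}

By \cite{VV}, $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of any Boolean formula that has exactly one. Consider such a formula in $n$ variables, with $n$ large. Implicit constants below depend on $k$ and $\varepsilon$.

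\paragraph{Encoding the assignment.} Let $s$ be the least power of $4$ with $s\ge n^{2/\varepsilon}$, and set
\[
K=ks,\qquad p=\lceil2/\varepsilon\rceil,\qquad b=\lfloor K^{1/p}\rfloor+1,\qquad L=pbn=O(s^\varepsilon),\qquad d=s^{p+1}.
\]
Index the coordinates of $\RR^d$ by $\FF_s^{p+1}$. Find an irreducible $\Pi\in\FF_s[Z]$ of degree $n$ by random sampling. Identify an assignment with a polynomial $f\in\FF_s[Z]$ of degree less than $n$ with coefficients in $\{0,1\}$. As in \cite{PV}, put $f_i=f^{b^i}\bmod\Pi$ and
\[
T_f=\{(z,f_0(z),\dots,f_{p-1}(z)):z\in\FF_s\}.
\]
Let $T$ be the set attached to the unknown satisfying assignment.

Suppose we are given a set $I$ of at most $K$ coordinates. We claim that in polynomial time we can decide whether $|T\cap I|>L$, and find the assignment if so. Since $K<b^p$, linear algebra gives a non-zero $R\in\FF_s[Y_0,\dots,Y_{p-1}]$, of degree less than $b$ in each variable, that vanishes at the last $p$ components of every element of $I$. If $|T_f\cap I|>L$, then $R(f_0,\dots,f_{p-1})\in\FF_s[Z]$ has more than $L$ roots and degree less than $L$, so it is zero. In the field $\FF_s[Z]/(\Pi)$, $f$ is therefore a root of $R(Y,Y^b,\dots,Y^{b^{p-1}})$. This polynomial is non-zero and has degree less than $b^p=O(s)$. In characteristic $2$, roots of polynomials over finite fields can be listed in deterministic polynomial time \cite{Berlekamp}. Testing each root against the formula and computing $|T_f\cap I|$ proves the claim.

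Consequently, from the formula alone, we can build in polynomial time a circuit of NAND gates that maps $\one_I$, for $|I|\le K$, to the binary digits of the integer vector
\[
G(I)=(|T\cap I|-L)_+\cdot(1,\one_T)\in\mathbb Z^{1+d}.
\]

\paragraph{The operator.} Take $u$ and $\psi$ from \eqref{eq:psiT}, and let $\Psi(x)=x+g(x)(e_0-u)$ as in Lemma~\ref{lem:hard}. Its RIP constant is $O(\sqrt{L/s})=O(s^{-1/2+\varepsilon/2})$, and $\Psi(u)=e_0$. We have $\psi(u)=L/s$ and $\gamma(x)=\int_0^\infty\min(L,|\{i\in T:x_i>t\}|)\,dt$. Hence
\begin{equation}\label{eq:lovasz}
g(x)\cdot(1,\one_T)=\frac{\sqrt s}{s-L}\Big(\hat G(x_+)-\hat G((-x)_+)\Big),\qquad\hat G(z)=\int_0^\infty G(\{i:z_i>t\})\,dt .
\end{equation}

\paragraph{The network.} Minimum and maximum, and hence sorting, are computed by ReLU networks of polynomial size. For $z\in\RR_+^d$, let $z_{(1)}\ge z_{(2)}\ge\dots$ be the sorted entries. Put $\Delta_j=z_{(j)}-z_{(j+1)}$ and $I_j=\{i:z_i>z_{(j+1)}\}$, so that $|I_j|\le j$. If $z$ is $K$-sparse, then $\hat G(z)=\sum_{j=1}^K\Delta_jG(I_j)$. A network can compute
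\[
\Delta_j\one_{I_j}=\Big(\min\big(\Delta_j,(z_i-z_{(j+1)})_+\big)\Big)_{i=1}^d .
\]
Feed this vector to a copy of the circuit in which true is represented by $\Delta_j$, false by $0$, and NAND by $(\alpha,\beta)\mapsto\Delta_j-\min(\alpha,\beta)$. Recombining the output digits linearly gives exactly $\Delta_jG(I_j)$, including when $\Delta_j=0$. By \eqref{eq:lovasz}, and because $\sqrt s$ is an integer, we obtain in polynomial time a ReLU network that equals $\Psi$ on $\Model_k$.

\paragraph{Compression and conclusion.} By \cite{BDDW}, an $m\times D$ matrix with independent uniform entries $\pm m^{-1/2}$ preserves the squared norms of all $K'$-sparse vectors within a factor $1\pm t$, with probability at least $1-2e^{-ct^2m}$, provided $m\ge Ct^{-2}K'\log(D/t)$. Increments of $\Psi$ on $\Model_k$ are $(2K+s+1)$-sparse. Draw such a matrix $A$ with $m=s^2$, $D=d+1$ and $t=s^{-1/2+\varepsilon}/4$. With probability tending to $1$, the network $A\Psi$ and the vector $y=Ae_0$ satisfy the promise, with $x^\star=u$.

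Suppose that the algorithm returns $\tilde x$ with $\norm{\tilde x-u}\le1/4$. By \eqref{eq:thresh}, a best $s$-sparse approximation of $\tilde x$ is within $1/2$ of $u$. Its support $I$ thus satisfies $|T\cap I|\ge3s/4>L$, and the claim above recovers the assignment. \qed

\begin{remark}
The network $\Psi$ returns $x$ at any point of $\RR^d$, sparse or not, unless $T$ meets one of the two sets $I_K$ (for $x_+$ and for $(-x)_+$) in more than $L$ points. Use a circuit in which a random $T$ is hard-wired, give $(u,\psi)$ a random sign, and argue as in Appendix~\ref{app:rand}(i). This shows that Theorem~\ref{thm:sparse}(ii) holds, with $1/12$ in place of $1/6$, even if $\Psi$ is promised to be a ReLU network of polynomial size with real weights.
\end{remark}

\section{Proof of Proposition \ref{prop:blocks}}\label{app:blocks}

\paragraph{(i)} Consider a round with $\nu=c/\sqrt N$. Let $V$ be one of the $N$ subspaces, $b$ its dimension, and $P_V$ the orthogonal projection onto it. Let $\xi$ be uniform on the unit sphere of $V$, and put $\zeta_V=b\,\EE[\varphi(\xi)\xi]$. Note that $b\,\EE[\ip h\xi\xi]=P_Vh$ and that $x+\RR h+V\subset\Model_3$.

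For a unit vector $v\in V$, set $t=\ip\xi v$ and $F=\varphi-\ip h\cdot$. The reflection $\xi\mapsto\xi-2tv$ preserves the law of $\xi$ and changes the sign of $t$. Lemma~\ref{lem:scales} gives
\[
|\ip{\zeta_V-P_Vh}v|=\tfrac b2\,\big|\EE\big[t\,(F(\xi)-F(\xi-2tv))\big]\big|\le b\,\EE\big[t^2\big(C\delta\log^2(2/|t|)+2\nu\big)\big].
\]
We have $\EE t^2=1/b$, and $t^2\log^2(2/|t|)\le C/d$ when $|t|\le1/d$. The right-hand side is therefore at most $C\delta\log^2(2d)+2\nu$. By orthogonality, $\zeta=\sum_V\zeta_V$ satisfies
\[
\norm{\zeta-h}\le\sqrt N\big(C\delta\log^2(2d)+2\nu\big)\le1/12 .
\]
Replace each expectation by a mean of $M$ samples. The result $\hat\zeta$ satisfies $\EE\norm{\hat\zeta-\zeta}^2\le4d^2/M$. For $M=Cd^2$, we thus have $\norm{\hat\zeta-h}\le1/6$ with probability at least $1/2$. A point of $\Model$ nearest to $x+r\hat\zeta$ is then within $r/3$ of $x^\dagger$, and Lemma~\ref{lem:rounds} applies.

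\paragraph{(ii)} Let $\eta=c\delta$ be as in Theorem~\ref{thm:rand}(i), so that $\eta\ge4\sqrt{ks/n}$. Let $D$ be diagonal with $s$ entries equal to $s^{-1/2}$ and the others zero. Put $u=UDV^\top$, with $U,V$ independent and uniform in $SO(n)$. For a matrix $x$, let $P_x$ and $R_x$ be the orthogonal projections onto its column and row spaces. Define
\[
X_u=\{x\in\Model_k:\ \norm{P_xu}\le\eta/2,\ \norm{uR_x}\le\eta/2\}.
\]
For $x,x'\in X_u$, we have $(I-P_x)x=0$ and $x'R_{x'}=x'$, so
\[
x-x'=P_x(x-x')+(I-P_x)(x-x')R_{x'} .
\]
Hence $|\ip u{x-x'}|\le\eta\norm{x-x'}$. The function $\psi(x)=\inf_{x'\in X_u}(\ip u{x'}+\eta\norm{x-x'})$ is thus $\eta$-Lipschitz and equals $\ip u\cdot$ on $X_u$, which contains $0$. It is semi-algebraic in $(u,x)$, and hence measurable.

Fix $x\in\Model_k$. The variable $\norm{P_xu}=\norm{P_xUD}$ is an $s^{-1/2}$-Lipschitz function of $U$, with mean at most $\sqrt{ks/n}\le\eta/4$. For $n\ge3$, a $1$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ \cite[Chapter 5]{Meckes}. The same reasoning applies to $\norm{uR_x}$, so $\PP[x\notin X_u]\le2\exp(-c\eta^2sn)$. Therefore $\Hid_{1,k}(\eta)\ge\frac12\exp(c\eta^2sn)$, and Theorem~\ref{thm:rand}(i) concludes. \qed

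\end{document}
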